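# An n⁷ threshold for low-degree certificates of the uniform Regularity Condition in amplitude-based Gaussian phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— A small Linear Matrix Inequality (LMI) certifies the convergence of accelerated first-order methods in phase retrieval, provided that the loss satisfies the Regularity Condition (RC). This paper asks when RC itself can be certified from $m$ Gaussian sampling vectors in $\mathbb{R}^n$. For the amplitude loss, RC holds for all signals at once with $m=O(n)$. We show that certifying this by a polynomial of logarithmic degree takes $n^7$ measurements, up to logarithmic factors. An explicit LMI succeeds when $m\ge Cn^7\log n$, while every polynomial certificate has degree $\Omega(n/m^{1/7})$. The lower bound also applies to certifying local convergence for all signals, with any step size and momentum. The exponent drops to 2 for the intensity loss, and for the amplitude loss with one fixed signal and a fixed radius.**

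## I. Introduction

In phase retrieval, a signal $x\in\mathbb{R}^n\setminus\{0\}$ is observed through
$$g_i=|a_i^Tx|,\qquad i=1,\dots,m. \tag{1}$$
Let $A$ be the matrix with rows $a_i^T$, and assume $m\ge n\ge3$. Two standard objectives are the intensity loss [1]
$$\ell(z)=\frac1{4m}\sum_{i=1}^m\big((a_i^Tz)^2-g_i^2\big)^2 \tag{2}$$
and the amplitude loss [2]
$$\ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^Tz|-g_i\big)^2 . \tag{3}$$
For (3) we set $\nabla\ell(z)=\frac1m\sum_i\big(a_i^Tz-g_i\operatorname{sgn}(a_i^Tz)\big)a_i$, with any convention $\operatorname{sgn}(0)\in[-1,1]$. The Gradient, Heavy-ball and Nesterov methods refine an estimate $z_{-1}=z_0$ by
$$z_{k+1}=z_k+\beta_1(z_k-z_{k-1})-\alpha\nabla\ell\big(z_k+\beta_2(z_k-z_{k-1})\big). \tag{4}$$
Write $\mathcal N_x(c)=\{z:\|z-x\|\le c\|x\|\}$.

**Definition 1:** For $\mu,\lambda,c>0$, the loss satisfies RC$(\mu,\lambda,c)$ at $x$ if
$$\langle\nabla\ell(z),z-x\rangle\ge\frac\mu2\|\nabla\ell(z)\|^2+\frac\lambda2\|z-x\|^2 \tag{5}$$
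on $\mathcal N_x(c)$. The matrix $A$ satisfies *uniform* RC$(\mu,\lambda,c)$ if this holds for every unit signal $x$. For (3), homogeneity then gives it for every nonzero signal.

Xiong, Chi, Hu and Zhang [3], building on [4], showed that under RC a $3\times3$ LMI certifies linear convergence of (4). The resulting parameter regions were developed further in [5], [6]. Guille-Escuret et al. [7] proved that the Gradient method is worst-case optimal under closely related assumptions. All of these works take the constants of the condition as given.

The goal of this paper is to find how far the certification of [3] can be completed, so that it starts from the sampling vectors and ends with a guarantee for every signal they may measure. RC is known to hold with high probability, but that does not verify it for the matrix at hand. We use the low-degree model of average-case computation [8]. Throughout, $\mathbb E$ denotes expectation for independent standard Gaussian entries.

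**Definition 2:** A *certificate* for a property of $A$ is a polynomial $f\ge0$ in the entries of $A$ such that

1. every matrix with $f(A)<1$ has the property;
2. $\mathbb E f(A)^2\le1/2$.

The test $f(A)<1$ never accepts wrongly, and it accepts a Gaussian matrix with probability at least $1-\mathbb Ef^2$.

Spectral tests fit this definition. Let $M(A)$ be a symmetric $N\times N$ matrix with entries of degree $k$. Suppose $(\mathbb E\|M\|^p)^{1/p}\le1-\eta$ for a multiple $p$ of 4 with $p\ge\eta^{-1}\log(2N^2)$. Then $\operatorname{tr}M^{p/2}$ is a certificate of degree at most $kp/2$ for the LMI $-I\prec M\prec I$.

We determine how many measurements a certificate of logarithmic degree needs, up to logarithmic factors:

| Property to be certified | Measurements | Theorems |
|---|---|---|
| Uniform RC, amplitude loss | $n^7$ | 1, 2 |
| Uniform RC, intensity loss | $n^2$ | 4 |
| RC at a fixed signal and a small fixed radius, amplitude loss | $n^2$ | 4 |

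Theorem 3 gives the best certifiable constants for the amplitude loss when $m=n^\gamma$ and $D<\gamma<D+1$, for every odd $D\ge7$. All upper bounds are polynomial-time tests. The lower bounds are unconditional within Definition 2, but they are not lower bounds against all polynomial-time algorithms.

To our knowledge, the certification of RC has not been studied before. Several of our tools come from other problems. Bounding an indicator by a squared polynomial is the idea behind certifiable anti-concentration [9], [10]. Lower bounds for certification by planting an undetectable obstruction appear in [11]–[13]. Hiding a Gauss–Hermite rule in a random direction is due to Diakonikolas, Kane and Stewart [14], and Lemma 5 is a version of a standard low-degree calculation (see [8], [15]).

The new ingredients are the reduction of RC to the energy carried by a hyperplane, and a planar cubature formula of degree 13. Plain Gauss–Hermite rules would give only the exponent 5.

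## II. Certification analysis

Until Section IV-C, $\ell$ is the amplitude loss. We write $h=z-x$ and
$$\hat{\mathbb E}\varphi=\frac1m\sum_i\varphi(a_i),\qquad H_S=\frac1m\sum_{i\in S}a_ia_i^T,\qquad H=H_{\{1,\dots,m\}}.$$

RC forces $\mu\lambda\le1$. Let $s_\pm=(1\pm\sqrt{1-\mu\lambda})/\mu$ be the roots of $\mu s^2-2s+\lambda$. By the Cauchy–Schwarz inequality, (5) implies
$$s_-\|h\|^2\le\langle\nabla\ell(z),h\rangle\le s_+\|h\|^2. \tag{6}$$
Conversely, (5) holds if $\nabla\ell(z)=Kh$ for a symmetric $K$ with spectrum in $[s_-,s_+]$, since then $\mu K^2-2K+\lambda I\preceq0$.

**Lemma 1:** Let $S=\{i:|a_i^Tx|\le|a_i^Th|\}$. There are $\theta_i\in[0,2]$ such that
$$\nabla\ell(z)=Kh,\qquad K=H-\frac1m\sum_{i\in S}\theta_ia_ia_i^T. \tag{7}$$
In particular, $H-2H_S\preceq K\preceq H$.

*Proof:* Put $b=a_i^Tx$ and $t=a_i^Th$. The coefficient of $a_i/m$ in the gradient is $t+b-|b|\operatorname{sgn}(b+t)$. It equals $t$ if $b=0$ or $b(b+t)>0$. Otherwise $t$ and $b$ have opposite signs, $|t|\ge|b|$, and $b-|b|\operatorname{sgn}(b+t)$ lies between $0$ and $2b$. The coefficient is then $(1-\theta_i)t$ with $\theta_i\in[0,2]$. ∎

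When $H$ is close to $I$, it therefore suffices to keep $\|H_S\|$ below $1/2$.

Let $He_j$ be the monic Hermite polynomials for the standard Gaussian law, and let $\phi_j=He_j/\sqrt{j!}$. The recurrence $\sqrt{j+1}\,\phi_{j+1}(b)=b\phi_j(b)-\sqrt j\,\phi_{j-1}(b)$ gives $|\phi_j(b)|\le(1+|b|)^j$.

Let $\Phi(a)$ list the orthonormal product Hermite polynomials on $\mathbb R^n$ of total degree at most $D$. There are $N=\binom{n+D}D$ of them. Our test is the LMI
$$-\delta I\preceq M_D\preceq\delta I,\qquad M_D=\hat{\mathbb E}\,\Phi\Phi^T-I. \tag{8}$$
Equivalently, all polynomials $p_1,p_2$ of degree at most $D$ satisfy
$$|\hat{\mathbb E}p_1p_2-\mathbb Ep_1p_2|\le\delta\,(\mathbb Ep_1^2\;\mathbb Ep_2^2)^{1/2}. \tag{9}$$

For odd $D$ define
$$w_D=\frac{(D-1)!!}{D!!},\qquad\text{so that}\qquad w_3=\frac23,\quad w_5=\frac8{15},\quad w_7=\frac{16}{35}.$$
The first value below $1/2$ is $w_7$. Wallis' formula gives $w_D\sim\sqrt{\pi/(2D)}$.

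**Lemma 2:** Let $D\ge3$ be odd and suppose that (8) holds. For every $x$ and every $z\in\mathcal N_x(c)$, the matrix in (7) satisfies
$$\Big(1-\delta-2(1+\delta)\big(w_D+(D-1)c^2\big)\Big)I\preceq K\preceq(1+\delta)I. \tag{10}$$

*Proof:* Assume $\|x\|=1$. Let $r_j$ be the positive zeros of $He_D$, and put
$$q_D(b)=\frac{He_D(b)}{b\,He_D'(0)}=\prod_j\Big(1-\frac{b^2}{r_j^2}\Big).$$
The coefficients of $b$ and $b^3$ in $He_D$ give $\sum_jr_j^{-2}=(D-1)/6$. Hence $q_D(b)^2\ge1-\frac{D-1}3b^2$. Indeed, this is trivial when the right side is nonpositive, and otherwise it follows from $\prod(1-y_j)\ge1-\sum y_j$ for $y_j\in[0,1]$. By the definition of $S$,
$$\mathbf 1_{\{i\in S\}}\le q_D(a_i^Tx)^2+\tfrac{D-1}3(a_i^Th)^2. \tag{11}$$

The $D$-point Gauss–Hermite rule is supported on the zeros of $He_D$ and is exact up to degree $2D-1$. Its weight at the origin is $w_D$ (see (14) below). Thus $\mathbb Eq_D(b)^2=w_D$. Since $|He_D'(0)|=D!!$, we also have $\mathbb E\,b^2q_D(b)^2=D!/(D!!)^2=w_D$.

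Splitting a unit vector $v$ into its components along and orthogonal to $x$ now gives
$$\mathbb E\,(a^Tv)^2q_D(a^Tx)^2=w_D.$$
Also $\mathbb E(a^Tv)^2(a^Th)^2\le3c^2$. Both integrands are squares of polynomials of degree at most $D$. Multiply (11) by $(a_i^Tv)^2$, average over $i$, and apply (9):
$$v^TH_Sv\le(1+\delta)\big(w_D+(D-1)c^2\big).$$
Finally, (9) gives $\|H-I\|\le\delta$, and Lemma 1 completes the proof. ∎

**Lemma 3:** For each $D\ge1$ and $\delta\in(0,1)$ there is $C$ such that, for $m\ge Cn^D\log n$, property (8) has a certificate $f$ of degree at most $C\log m$ with $\mathbb Ef^2\le m^{-2}$.

*Proof:* For large $C$ we have $N\le m$. Put $p=4\lceil\log m\rceil$ and $f=\operatorname{tr}(M_D/\delta)^{p/2}$. Then $f\ge0$, its degree is at most $Dp$, and $f<1$ implies (8). With $\Delta=(\mathbb E\|M_D\|^p)^{1/p}$ we have $\mathbb Ef^2\le m^2(\Delta/\delta)^p$. It suffices to prove $\Delta\le\delta/e$.

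Rudelson's inequality (see [16]) states that, for vectors $y_i\in\mathbb R^N$ and independent random signs $\epsilon_i$,
$$\Big(\mathbb E_\epsilon\Big\|\sum_i\epsilon_iy_iy_i^T\Big\|^p\Big)^{1/p}\le C_0\sqrt{p+\log N}\,\max_i\|y_i\|\,\Big\|\sum_iy_iy_i^T\Big\|^{1/2},$$
where $C_0$ is absolute. Symmetrization and the Cauchy–Schwarz inequality therefore give
$$\Delta^2\le C'\frac{p\Lambda}m(1+\Delta),\qquad\Lambda=\big(\mathbb E\max_i\|\Phi(a_i)\|^{2p}\big)^{1/p}.$$

The bound $\phi_j(b)^2\le(2+2b^2)^j$ and the multinomial theorem give $\|\Phi(a)\|^2\le(1+2n+2\|a\|^2)^D$. Moreover, $\mathbb E\|a\|^{2s}\le(n+2s)^s$ for integers $s\ge1$. Hence
$$\Lambda\le m^{1/p}(1+4n+4Dp)^D.$$
It follows that $p\Lambda/m=O_D\big((n^D\log m+\log^{D+1}m)/m\big)$. This is as small as required when $C$ is large. ∎

**Theorem 1:** If (8) holds with $D=7$ and $\delta=1/400$, then $A$ satisfies uniform RC$(1.9,\,0.095,\,1/20)$ for the amplitude loss. For an absolute constant $C$ and all $m\ge Cn^7\log n$, this property has a certificate of degree $O(\log m)$. The certificate can be evaluated in polynomial time, and it accepts a Gaussian matrix with probability at least $1-m^{-2}$.

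*Proof:* With $c=1/20$, the lower bound in (10) is $0.9975-2.005\,(16/35+0.015)>0.05$. So the spectrum of $K$ lies in $[0.05,1.0025]$. This gives (5) with $\mu=2/1.0525>1.9$ and $\lambda=0.10025/1.0525>0.095$. Decreasing $\mu$ and $\lambda$ preserves (5). Now apply Lemma 3. ∎

Inserting these constants into the LMI of [3] gives convergence guarantees that have been verified for the given matrix and hold for every signal.

**Remark 1:** Uniform RC is *true* with far fewer measurements, by a standard argument. For unit $x$ and $\|h\|\le c$, the double wedges $\{a:|a^Tx|\le|a^Th|\}$ have Gaussian measure at most $2\arcsin(c)/\pi\le c$. They form a class of VC dimension $O(n)$. So if $m\ge C(c)n$, then with high probability all sets $S$ in Lemma 1 have $|S|\le2cm$.

The Gaussian operator norm bound and a union bound over such sets give $\|H_S\|=O(c\log(1/c)+n/m)$. Also $\|H-I\|=O(\sqrt{n/m})$. By Lemma 1, any fixed $\mu,\lambda$ with $s_-<1<s_+$ are therefore valid with high probability for small $c$ and $m\ge Cn$.

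## III. Hard instances and insights

### A. Hyperplanes that carry half of the energy

The constant $1/2$ in Section II marks a real obstruction. Call $A$ *trapping* if, for every $c>0$, there are a signal $x$ and a local minimizer $z\in\mathcal N_x(c)\setminus\{\pm x\}$ of (3) with $\nabla\ell(z)=0$.

A trapping matrix satisfies no uniform RC. Moreover, every method (4) started at such a point stays there, whatever its parameters.

**Lemma 4:** Let $u\ne0$ and $S=\{i:a_i^Tu=0\}$.

1. If $2v^TH_Sv>v^THv$ for some $v$, then $A$ is trapping.
2. If $A$ satisfies uniform RC$(\mu,\lambda,c)$, then every unit $v$ satisfies
$$v^THv-2v^TH_Sv\ge s_-. \tag{12}$$

*Proof:* Fix $v\ne0$ and $\tau>0$. Put $x=u+\epsilon v$ and $z=u-\epsilon\tau v$. For small $\epsilon>0$ we have $z\in\mathcal N_x(c)\setminus\{\pm x\}$.

For $i\notin S$, the numbers $a_i^Tx$ and $a_i^Tz$ are then nonzero with the same sign. For $i\in S$, they have opposite signs or both vanish. So for all $y$ near $z$,
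$$\ell(y)=\tfrac12(y-x)^T(H-H_S)(y-x)+\tfrac12(y+x)^TH_S(y+x).$$
This is a convex quadratic. Since $H_Su=0$,
$$\nabla\ell(z)=\epsilon\big(2H_Sv-(1+\tau)Hv\big),\qquad h=-\epsilon(1+\tau)v. \tag{13}$$

For part 2, insert (13) into (6) and let $\tau\downarrow0$.

For part 1, let $v$ maximize $v^TH_Sv/v^THv$ on the range of $H$. Since $0\preceq H_S\preceq H$, it satisfies $H_Sv=wHv$, and $w>1/2$ by hypothesis. The choice $\tau=2w-1$ makes the gradient in (13) vanish. ∎

### B. A cubature formula of degree 13

We now seek a law that puts more than half of the energy on a hyperplane while matching as many Gaussian moments as possible.

For $\omega_1,\dots,\omega_r\ge0$, let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$, with zero diagonal and $J_{l-1,l}=\sqrt{\omega_l}$. Let $\nu(\omega_1,\dots,\omega_r)$ be its spectral measure at the coordinate vector $e_0$. This is a symmetric, finitely supported probability measure.

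Its $j$th moment is $e_0^TJ^je_0$. This is a sum over closed walks of length $j$ starting at $0$, in which each upward step to level $l$ contributes a factor $\omega_l$. By the Hermite recurrence, the Gaussian moments are given by the same sum with $\omega_l=l$ for all $l\ge1$ (see also [17]). Thus, if $\omega_l=l$ for $l\le k$, the measure has Gaussian moments up to degree $2k+1$.

If $r$ is even and all $\omega_l$ are positive, solving $Jy=0$ shows that the mass at the origin is
$$\Big(1+\frac{\omega_1}{\omega_2}+\frac{\omega_1\omega_3}{\omega_2\omega_4}+\dots+\frac{\omega_1\omega_3\cdots\omega_{r-1}}{\omega_2\omega_4\cdots\omega_r}\Big)^{-1}. \tag{14}$$
The $D$-point Gauss–Hermite rule is $\nu(1,\dots,D-1)$. For odd $D$, induction shows that (14) equals $w_D$.

A product law cannot reach degree 13. If $b$ has Gaussian moments up to degree 12, then $\Pr(b=0)\le\mathbb Eq_7^2=16/35<1/2$. We overcome this by making $b$ vanish only where the second coordinate does not. Below, $\mathbb E_*$ denotes expectation under the law being constructed.

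**Proposition 1:** There is a finitely supported random vector $(b,t)\in\mathbb R^2$ whose moments of total degree at most 13 are those of $N(0,I_2)$, and for which
$$\mathbb E_*\big[t^2\mathbf 1_{\{b=0\}}\big]>\tfrac12 .$$

*Proof:* Let $t$ follow the 7-point Gauss–Hermite rule. It has Gaussian moments up to degree 13, and $\Pr(t=0)=16/35$. Since $He_7(t)=t(t^6-21t^4+105t^2-105)$, we also have $t^2\le21$.

Put $\xi=\mathbb E_*|t|^3$. Taking expectations in
$$0\le t^2(2t^2-8|t|+7)^2(2t^2+16|t|+39)=8t^8-172t^6+1894t^4-3584|t|^3+1911t^2$$
gives $\xi\le5853/3584<1.64$. Hence $\xi^2<173/64$.

Let $\eta=4\xi|t|/173$, which lies in $(0,1)$ when $t\neq0$. Given $t$, draw $b$ from $\nu(1,2,3,4,\omega_5,\omega_6)$, where
$$(\omega_5,\omega_6)=\begin{cases}\Big(\dfrac{5t^2}3,\ \dfrac{t^2(1-\eta)}{3\eta}\Big),&t\ne0,\\[2mm]\Big(\dfrac{175}{24},\ 0\Big),&t=0.\end{cases}$$

*Moments.* Given $t$, the odd moments of $b$ vanish, and its moments up to degree 9 are Gaussian. The higher moments differ from the Gaussian ones only through walks that reach level 5.

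One walk of length 10 does so, with weight $24\omega_5$. A walk of length 12 that does so has one extra pair of steps. There is one such walk with extra factor $\omega_6$, one with $\omega_5$, and two with each of $1,2,3,4$. Their total weight is $24\omega_5(\omega_5+\omega_6+20)$. Therefore
$$\begin{aligned}\mathbb E_*[b^{10}\mid t]&=9!!+24(\omega_5-5),\\ \mathbb E_*[b^{12}\mid t]&=11!!+24\big(\omega_5(\omega_5+\omega_6)-55\big)+480(\omega_5-5).\end{aligned}$$

The law is symmetric in each coordinate, so only the monomials $b^{10}$, $b^{10}t^2$ and $b^{12}$ remain to be checked. They are correct if
$$\mathbb E_*\omega_5=5,\qquad\mathbb E_*t^2\omega_5=5,\qquad\mathbb E_*\omega_5(\omega_5+\omega_6)=55. \tag{15}$$
The first expectation is $\frac53+\frac{16}{35}\cdot\frac{175}{24}=5$. The second is $\frac53\cdot3=5$. For $t\ne0$,
$$\omega_5(\omega_5+\omega_6)=\frac{20}9t^4+\frac{5t^4}{9\eta}=\frac{20}9t^4+\frac{865}{36}\frac{|t|^3}\xi .$$
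So the third expectation is
$$\frac{16}{35}\Big(\frac{175}{24}\Big)^2+\frac{20}3+\frac{865}{36}=\frac{875+240+865}{36}=55 .$$

*Energy.* For $t\ne0$, formula (14) gives
$$\Pr(b=0\mid t)=\Big(\frac{15}8+\frac38\cdot\frac{5\eta}{1-\eta}\Big)^{-1}=\frac8{15}(1-\eta).$$
Consequently
$$\mathbb E_*\big[t^2\mathbf 1_{\{b=0\}}\big]=\frac8{15}\Big(1-\frac{4\xi^2}{173}\Big)>\frac8{15}\cdot\frac{15}{16}=\frac12 .\qquad∎$$

The degree 13 is optimal. The polynomial $t^2q_7(b)^2$ has degree 14, dominates $t^2\mathbf 1_{\{b=0\}}$, and has Gaussian mean $16/35$.

### C. Hiding the hyperplane

Let $r\in\{1,2\}$, and let $\nu_1,\dots,\nu_m$ be probability measures on $[-R,R]^r$. Draw a uniformly random $U\in\mathbb R^{n\times r}$ with orthonormal columns. Independently draw $y_i\sim\nu_i$ and $\zeta_i\sim N(0,I_n)$. The *planted matrix* has rows
$$a_i=Uy_i+(I-UU^T)\zeta_i. \tag{16}$$

**Lemma 5:** Let $n\ge2$, and suppose that every $\nu_i$ has standard Gaussian moments up to degree $2k-1$. There is $C_1=C_1(R)$ such that every polynomial $f$ of degree $d\le n/(4C_1)$ satisfies
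$$|\mathbb E_*f|\le\exp\big(m(C_1d/n)^k\big)\,(\mathbb Ef^2)^{1/2}. \tag{17}$$
If the planted matrix violates a property with probability at least $0.9$, then every certificate for that property has degree at least $n/(5C_1m^{1/k})$.

*Proof:* Let $\mathcal H_j$ be the span of the product Hermite polynomials of total degree $j$ on $\mathbb R^n$, with the Gaussian inner product. This space is rotation invariant. Choose coordinates whose first $r$ axes are the columns of $U$. In these coordinates one sees that the functional $p\mapsto\mathbb E_*[p(a_i)\mid U]$ on $\mathcal H_j$ is represented by
$$L^U_{ij}(a)=\psi_{ij}(U^Ta),\qquad\psi_{ij}=\sum_{\sigma\in\mathbb N_0^r,\ |\sigma|=j}\Big(\int\phi_\sigma\,d\nu_i\Big)\phi_\sigma ,$$
where $\phi_\sigma$ is the product Hermite polynomial with multi-index $\sigma$.

Here $\psi_{i0}=1$, and $\psi_{ij}=0$ for $0<j<2k$. The bound on $\phi_j$ gives $\|\psi_{ij}\|^2\le B^j$ with $B=2(1+R)^2$.

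Under the usual isometry between $\mathcal H_j$ and symmetric tensors of order $j$, the function $L^U_{ij}$ corresponds to $U^{\otimes j}\psi_{ij}$. For an independent copy $U'$ of $U$, this gives
$$|\langle L^U_{ij},L^{U'}_{ij}\rangle|\le(B\rho)^j,\qquad\rho=\|U^TU'\|.$$

Each of the at most four entries of $U^TU'$ is distributed as a coordinate of a random unit vector. Its moment of order $2d$ is at most $(2d-1)!!/n^d\le(d/n)^d$. Hence $\mathbb E_{U,U'}\rho^s\le(4\sqrt{d/n})^s$ for $s\le d$.

The rows are independent given $U$. So $\mathbb E_*f=\mathbb E[fL]$, where
$$L=\mathbb E_U\sum_{j_1+\dots+j_m\le d}\ \prod_iL^U_{ij_i}(a_i).$$
Terms with different $(j_1,\dots,j_m)$ are orthogonal. Put $C_1=16B^2$ and $\tau=\sqrt{C_1d/n}\le1/2$. Then
$$\mathbb EL^2=\sum_{j_1+\dots+j_m\le d}\mathbb E_{U,U'}\prod_i\langle L^U_{ij_i},L^{U'}_{ij_i}\rangle\le\Big(1+\sum_{j\ge2k}\tau^j\Big)^m\le e^{2m\tau^{2k}} .$$
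The Cauchy–Schwarz inequality proves (17).

A certificate is nonnegative, and it is at least 1 wherever the property fails. So $\mathbb E_*f\ge0.9$. By (17), either $d>n/(4C_1)$ or $m(C_1d/n)^k\ge\log(0.9\sqrt2)>1/5$. Both cases give the stated degree. ∎

## IV. Analytical results

### A. Threshold for the amplitude loss

**Theorem 2:** There are absolute constants $\kappa>0$ and $n_0$ such that, for $m\ge n\ge n_0$, every certificate that $A$ is not trapping has degree at least
$$\kappa\,n/m^{1/7}.$$
The same bound holds for certificates of either of the following properties of the amplitude loss:

1. uniform RC$(\mu,\lambda,c)$, for any positive constants, which may depend on $m$ and $n$;
2. the existence of $c>0$ and $\alpha,\beta_1,\beta_2$ such that (4) converges to $x$ for every signal $x$ and every $z_0\in\mathcal N_x(c)$.

*Proof:* Use (16) with $U=[u\ v]$ and with $y_i=(b_i,t_i)$ drawn from Proposition 1. Then $a_i^Tu=b_i$ and $a_i^Tv=t_i$. For $S=\{i:b_i=0\}$,
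$$2v^TH_Sv-v^THv=\frac1m\sum_it_i^2\big(2\cdot\mathbf 1_{\{b_i=0\}}-1\big).$$
The summands are independent and bounded, with a fixed positive mean. For large $m$ the sum is positive with probability at least $0.9$, and then $A$ is trapping by Lemma 4. Apply Lemma 5 with $k=7$.

Each of the two listed properties implies that $A$ is not trapping. A certificate for either is therefore also a certificate for not trapping. ∎

In particular, $m\le n^{7-\epsilon}$ forces degree $\Omega(n^{\epsilon/7})$, and degree $O(\log n)$ forces $m=\Omega(n^7/\log^7n)$. Theorem 1 matches this up to logarithmic factors. So within Definition 2, neither momentum, nor a smaller initial neighborhood, nor a replacement for RC can lower the exponent.

**Remark 2:** The planted matrices have rows lying exactly on a hyperplane, but the obstruction to RC is stable. At the pair $(x,z)$ of Lemma 4, the gradient is continuous in $A$, because $a_i^Tz=0$ only when $g_i=0$. For given $\mu,\lambda,c$, the strict violation of (5) therefore persists on an open set of matrices.

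### B. Best certifiable constants

By (5), the Gradient method with step size $\mu$ contracts the error by the factor
$$\sqrt{1-\mu\lambda}=\frac{s_+-s_-}{s_++s_-}.$$
Remark 1 shows that this factor can be any small constant with $m=O(n)$. The certifiable factor behaves differently.

**Theorem 3:** Fix an odd $D\ge7$ and $\mu,\lambda>0$ with $\mu\lambda\le1$, and consider the amplitude loss.

1. If $s_-<1-2w_D$ and $s_+>1$, there are $c,C>0$ such that uniform RC$(\mu,\lambda,c)$ has a certificate of degree $O(\log m)$ whenever $m\ge Cn^D\log n$.
2. If $s_->1-2w_D$ or $s_+<1$, there are $\kappa,n_0>0$ such that, for all $c>0$ and $m\ge n\ge n_0$, every certificate of uniform RC$(\mu,\lambda,c)$ has degree at least $\kappa n/m^{1/(D+1)}$.

*Proof:* For part 1, choose $c$ and $\delta$ so small that the interval in (10) lies in $[s_-,s_+]$. Then apply Lemma 3.

For part 2, first suppose $s_+<1$. Fix a unit $x$ and take $z=(1+c)x$, so that $\nabla\ell(z)=cHx$. Then (6) requires $x^THx\le s_+$. For a Gaussian matrix this fails with probability tending to one, so no certificate exists for large $m$.

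Now suppose $s_->1-2w_D$. Take independent $b\sim\nu(1,\dots,D,\omega)$ and $t\sim\nu(1,\dots,D)$. The pair has Gaussian moments up to degree $2D+1$. By (14), $w=\Pr(b=0)$ tends to $w_D$ as $\omega\to\infty$. Fix $\omega$ with $1-2w<s_-$.

Plant this law as in Theorem 2. The left side of (12) converges in probability to $1-2w$ as $m\to\infty$. So for large $m$, uniform RC fails with probability at least $0.9$. Apply Lemma 5 with $k=D+1$. ∎

Let $m=\lceil n^\gamma\rceil$ with $D<\gamma<D+1$ and $D\ge7$ odd. By Theorem 3, the infimum of $\sqrt{1-\mu\lambda}$ over fixed constants that are certifiable in logarithmic degree is exactly
$$\frac{w_D}{1-w_D}.$$
This equals $16/19$ for $7<\gamma<8$ and $128/187$ for $9<\gamma<10$.

For other $\gamma>7$, the neighboring odd values of $D$ give upper and lower bounds. The infimum is thus positive for every fixed $\gamma>7$, and it is asymptotic to $\sqrt{\pi/(2\gamma)}$ as $\gamma\to\infty$.

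### C. The intensity loss and a fixed signal

The exponent 7 depends both on the choice of loss and on uniformity over signals.

**Theorem 4:** There are absolute constants $C,c_0>0$ such that, for $m\ge Cn^2\log n$, the following properties have certificates of degree $O(\log m)$:

1. uniform RC$(1/4,\,7/4,\,1/10)$ for the intensity loss;
2. RC$(1,\,1/2,\,c_0)$ for the amplitude loss at a fixed unit signal $x$.

Conversely, in both settings, for any fixed $\mu,\lambda,c>0$ and all large $n$, every certificate has degree at least $\kappa n/\sqrt m$. Here $\kappa>0$ depends only on $c$.

*Proof:* Both upper bounds use (8) with $D=2$ and $\delta=1/100$, and its certificate $f$ from Lemma 3.

*Upper bound in setting 1.* Let $\|x\|=1$ and $\|h\|\le1/10$. For a unit $v$ we have $v^T\nabla\ell(z)=\hat{\mathbb E}p_1p_2$, where
$$p_1=(a^Th)(a^Tv),\qquad p_2=\big(a^T(z+x)\big)(a^Tz).$$
By (9), the gradient differs from its Gaussian mean by at most $3\delta\|h\|\|z+x\|\|z\|\le0.07\|h\|$. That mean is
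$$(3\|z\|^2-1)z-2(x^Tz)x=(2I+4xx^T)h+3\|h\|^2x+\big(6x^Th+3\|h\|^2\big)h .$$
The last two terms have total norm at most $0.93\|h\|$. Since $2I+4xx^T$ has eigenvalues 2 and 6, we obtain $\|\nabla\ell(z)-4h\|\le3\|h\|$. Squaring gives (5) with $\mu=1/4$ and $\lambda=7/4$.

*Lower bound in setting 1.* Plant the uniform law on $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$, which has Gaussian moments up to degree 3. Every row is orthogonal to $u$ or to $v$. This is the classical failure of the complement property [18].

The unit signals $u\cos\epsilon\pm v\sin\epsilon$ then have the same measurements for every $\epsilon$. So uniform RC fails, and Lemma 5 applies with $k=2$.

*Upper bound in setting 2.* Fix an odd $D'$ with $w_{D'}\le1/200$, and put
$$f'=\Big(\frac1{m\,w_{D'}}\sum_iq_{D'}(g_i)^2-1\Big)^2.$$
Since $q_{D'}$ is even, $f'$ is a polynomial in $A$ of constant degree. Also $\mathbb Ef'^2=O(m^{-2})$, so $\mathbb E(f+f')^2\le1/2$ when $C$ is large.

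Suppose $f+f'<1$. Then (11) gives $|S|/m\le2w_{D'}+D'c_0^2\le1/50$ for small $c_0$. By the Cauchy–Schwarz inequality and (9),
$$\|H_S\|\le\sqrt{3(1+\delta)/50}<1/4.$$
The spectrum of $K$ therefore lies in $[0.49,1.01]$, which implies RC$(1,1/2,c_0)$. Thus $f+f'$ is a certificate. It can be evaluated from $A$ and the measurements alone.

*Lower bound in setting 2.* By rotation invariance, let $x$ be the first coordinate vector. Shrinking the radius weakens the property, so assume $c\le1/100$. Draw the first column $(b_i)$ of $A$ from the Gaussian law.

For $T\ne0$, let $\pi_T$ put mass $1/(1+T^2)$ at $T$ and the remaining mass at $-1/T$. Its first three moments are $0$, $1$ and $T-1/T$. If $0.1\le|b_i|\le3$, set
$$T_i=-1.1\,b_i/c,\qquad\nu_i=0.9\,\pi_{T_i}+0.1\,\pi_{T_i'},$$
where $T_i'>0$ solves $T_i'-1/T_i'=-9(T_i-1/T_i)$. Otherwise set $\nu_i=\pi_1$. These laws have Gaussian moments up to degree 3, and their supports are bounded in terms of $c$.

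Plant them in the other $n-1$ columns with $r=1$. Let $v\perp x$ be the hidden direction, put $t_i=a_i^Tv$, and take $h=cv$. In (7), $\theta_i=2/1.1$ whenever $t_i=T_i$. Hence
$$\frac{\langle\nabla\ell(x+h),h\rangle}{c^2}\le\frac1m\sum_it_i^2\Big(1-\frac2{1.1}\mathbf 1_{\{0.1\le|b_i|\le3,\ t_i=T_i\}}\Big).$$

The summands are independent, identically distributed and bounded. We have $\Pr(0.1\le|b_i|\le3)>0.9$ and $|T_i|\ge11$, so their mean is at most
$$1-0.9\cdot0.9\cdot\frac2{1.1}\cdot\frac{121}{122}<0 .$$
For large $m$, RC therefore fails with probability at least $0.9$.

Apply (17) conditionally on the first column, in dimension $n-1$ and with $k=2$. Averaging over that column and using Jensen's inequality gives the same estimate unconditionally. The degree bound follows as in Lemma 5. ∎

## V. CONCLUSIONS

The LMI analysis of first-order methods is independent of the dimension once the RC constants are known. We have shown that supplying those constants by a certificate of logarithmic degree is far more demanding. For the amplitude loss and all signals, it takes $n^7$ Gaussian measurements up to logarithmic factors, although the condition holds with $O(n)$. The exponent arises because a planar law can match 13 Gaussian moments, and no more, while one axis carries over half of the energy in its direction.

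Three questions remain open: the exact constants when $D<\gamma<D+1$ with $D$ even, whether degree close to $n/m^{1/7}$ suffices below the threshold, and whether the lower bound extends to all polynomial-time tests under a standard hardness assumption.
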